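\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Bin}{Bin}

\title{How leaving holes out shows\\ that self-diffusion is analytic}
\author{Claude}
\date{Autonomous unpublished manuscript}

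\begin{document}
\maketitle

\begin{abstract}
In 1986, Kipnis and Varadhan proved that a tagged particle in the symmetric exclusion process diffuses. Since 2001, the best known regularity of its diffusion coefficient as a function of the density has been $C^\infty$. We prove that in three or more dimensions it is real analytic at every density below one, so its low-density expansion converges. In the plane we prove that it is quasi-analytic. The argument grows out of a recent analysis of the Kaczmarz algorithm. It also shows that the bulk diffusion coefficient of speed-change exclusion is analytic in every dimension.
\end{abstract}

\section{Introduction}

One of the oldest ways to compute a property of a gas is to expand it in powers of the density. For equilibrium quantities such as the pressure, this virial series converges. Transport coefficients are more delicate, because they involve an integral over all times, during which the same particles can meet again and again. For classical gases, it was found in the 1960s that such recollisions make individual terms of the series infinite \cite{DC}. It is therefore natural to ask what happens in the simplest stochastic model of a gas.

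That model is Spitzer's symmetric exclusion process \cite{Spitzer}. Particles perform random walks on $\Z^d$, and any jump onto an occupied site is cancelled. If we tag one particle, then on large scales it follows a Brownian motion \cite{KV}. Its variance $D(\rho)$ at density $\rho$ is called the self-diffusion coefficient. This function enters the macroscopic equations for a mixture of colored particles \cite{Quastel}, and no formula for it is known when $d\ge2$.

Varadhan \cite{Varadhan} showed in 1994 that $D$ is Lipschitz for $d\ge3$. In 2001, Landim, Olla, and Varadhan \cite{LOV} showed that it is infinitely differentiable in every dimension, and gave a recursion for its Taylor coefficients at $\rho=0$ and $\rho=1$. Smoothness was later proved for the diffusion coefficients of other particle systems, e.g., \cite{Bernardin,Sued,GGMN}. These results do not say whether the Taylor series converges, or even whether it determines the function. To our knowledge, both questions have remained open for all $d\ge2$.

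We answer the first question for $d\ge3$ and the second for all $d\ge2$.

\begin{theorem}\label{t:intro}
For $d\ge3$, the self-diffusion coefficient of the symmetric exclusion process is real analytic on $[0,1)$. For $d=2$, it is quasi-analytic on $[0,1)$, with the derivative bounds \eqref{e:derivatives}.
\end{theorem}

The idea comes from numerical linear algebra. Derezi\'nski and Dong \cite{DD} recently reported an AI-generated proof of the optimal last-iterate rate for the randomized Kaczmarz algorithm. It writes the effect of one extra iteration as a leave-one-out average, and bounds that average with Cauchy's estimate. We apply this scheme to the empty sites of the gas, and extend it to differences of every order. The same extension settles analyticity for a second transport coefficient.

\begin{theorem}\label{t:bulk}
For every $d\ge1$, the bulk diffusion coefficient of a speed-change exclusion process with positive local rates, reversible for the Bernoulli measures, is real analytic on $[0,1]$.
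\end{theorem}

Section~\ref{s:overview} formulates the problem and explains the approach. Section~\ref{s:proof} states and proves our main estimate, which implies Theorem~\ref{t:intro}. Section~\ref{s:conclusions} discusses what is left open. The setting and proof of Theorem~\ref{t:bulk} are in Appendix~\ref{a:bulk}.

\section{From Kaczmarz to exclusion: An overview}
\label{s:overview}

\paragraph{Background and problem formulation.}
Let $d\ge2$, and let $p$ be a symmetric probability distribution on $\Z^d\setminus\{0\}$ whose support is finite and generates $\Z^d$. Fix $\xi\in\R^d$, scaled so that $\sum_zp(z)(\xi\cdot z)^2=1$.

\begin{definition}
Place a tagged particle at the origin, and occupy every other site independently with probability $\rho$. Each particle attempts a jump by $z$ at rate $p(z)$, and the jump succeeds if its target is empty. If $X_t$ is the position of the tagged particle, then
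\[
D(\rho)=\lim_{t\to\infty}\frac1t\,\E(\xi\cdot X_t)^2 .
\]
\end{definition}

Since $\xi$ is arbitrary, regularity of $D$ passes to the full covariance matrix by polarization. Let $\eta_t(x)\in\{0,1\}$ be the occupation of the site $X_t+x$, and let $v(\eta)=\sum_zp(z)(\xi\cdot z)(1-\eta(z))$ be the local drift. The classical Green--Kubo formula \cite{DFGW,Spohn} states that $D(\rho)=\lim_{\lambda\downarrow0}D_\lambda(\rho)$, where
\begin{equation}\label{e:GK}
D_\lambda(\rho)=1-\rho-2\int_0^\infty e^{-\lambda t}\,\E[v(\eta_0)v(\eta_t)]\,dt .
\end{equation}

\begin{question}\label{q:main}
Is $D$ real analytic? In particular, does its Taylor series at $\rho=0$ converge to it?
\end{question}

\paragraph{Earlier results.}
The strongest previous answer that we know of is the following.

\begin{proposition}[\cite{LOV}]
The function $D$ is infinitely differentiable on $[0,1]$.
\end{proposition}

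Its proof expands functions of the configuration by polynomial degree. Bernardin \cite{Bernardin} used the same method to prove smoothness in the setting of Theorem~\ref{t:bulk}. Giunti, Gu, Mourrat, and Nitzschner \cite{GGMN} proved smoothness of bulk diffusion for interacting Brownian particles by estimating the effect of adding particles, one order at a time. Analyticity is known for the related problem of a \emph{static}, uniformly elliptic medium with Bernoulli inclusions, by work of Duerinckx and Gloria \cite{DG}. In our problem the medium moves, and it is not uniformly elliptic, since a surrounded particle cannot jump at all.

\paragraph{The leave-one-out idea.}
The argument in \cite{DD} concerns a product of $T+1$ independent copies $B_t$ of a random positive contraction. All ways of omitting one factor give the same distribution. Hence the difference between $T$ and $T+1$ steps is an average over the omitted factor. Now replace each $B_t$ with $B_t+z(I-B_t)$. The product stays bounded on the unit disc, and its derivative at zero is the sum of all the leave-one-out differences. Cauchy's estimate bounds this sum independently of $T$.

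To use this idea here, we give every particle and every empty site (\emph{hole}) a label $j$, and we let the tagged particle swap places with label $j$ at a rate proportional to $c_j$. A hole has $c_j=1$ and a particle has $c_j=0$. Adding $k$ particles is then the same as leaving out $k$ holes, and it does not matter which ones. Moreover, the diffusion coefficient is the effective conductance of a network with conductances $c_j$. Such a quantity is holomorphic with nonnegative real part when $\re c_j>0$, as is well known in the theory of composites \cite{GP}.

\paragraph{Two obstacles.}
First, a matrix product is affine in each factor, so differences coincide with derivatives. A conductance is not affine, and we need differences of all orders. Lemma~\ref{l:cauchy} handles this, provided that both $c_j=0$ and $c_j=1$ lie \emph{inside} the domain of holomorphy.

Second, $c_j=0$ lies on the boundary of the half-plane, so we must allow slightly negative rates. We keep half of the holes fixed, and show in Lemma~\ref{l:compare} that they compensate for the negative rates of the other half. The cost of bringing a hole to the tagged particle is an effective resistance, and this is where the dimension enters.

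\section{Main result and its proof}
\label{s:proof}

Our main estimate concerns a finite system with a fixed number of particles. We state it, derive Theorem~\ref{t:intro} from it, and then prove it.

\paragraph{Notation.}
Let $V=(\Z/L\Z)^d\setminus\{0\}$ and $N=|V|$, where $L$ exceeds a constant depending on $p$. For $\lambda>0$, let $D_{L,\lambda}(K)$ be the right-hand side of \eqref{e:GK} for the process on the torus, with $K$ untagged particles placed uniformly in $V$ and with $\rho$ replaced by $K/N$. We write $\Delta a(K)=a(K+1)-a(K)$, and
\[
\ell(n)=1\quad\text{if }d\ge3,\qquad\qquad \ell(n)=\log(n+2)\quad\text{if }d=2 .
\]
Unless stated otherwise, constants $C$ depend only on $d$, $p$, and the parameter $\epsilon$ below.

\begin{theorem}\label{t:main}
Let $\epsilon>0$, and suppose that $m:=\lfloor(N-K)/2\rfloor\ge\epsilon N$. Then, for all $\lambda>0$ and $1\le k\le m$,
\[
|\Delta^kD_{L,\lambda}(K)|\le\big(C\ell(k)\big)^k\binom mk^{-1}.
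\]
\end{theorem}

For $k=1$, this says that one extra particle changes the coefficient by $O(1/N)$. It is the counterpart of the $O(1/T)$ bound in \cite{DD}.

\subsection{Implications for the infinite system}

\begin{corollary}\label{c:main}
For every $0<\epsilon<1/3$, the function $D$ is smooth on $[0,1-3\epsilon]$, and on this interval
\begin{equation}\label{e:derivatives}
|D^{(k)}(\rho)|\le k!\,\big(C\ell(k)\big)^k\qquad\text{for all }k\ge1 .
\end{equation}
\end{corollary}

\begin{proof}
The Bernstein polynomial $b_L(\rho)=\E\,D_{L,\lambda}(\Bin(N,\rho))$ equals \eqref{e:GK} computed on the torus with a Bernoulli initial configuration. Construct the process by exchanging the contents of pairs of sites at Poisson times. For fixed $t$, the value $v(\eta_t)$ is then determined by an almost surely finite region. So the bounded integrand in \eqref{e:GK} converges as $L\to\infty$, and $b_L\to D_\lambda$ pointwise. Next,
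\[
b_L^{(k)}(\rho)=N(N-1)\cdots(N-k+1)\,\E\,\Delta^kD_{L,\lambda}\big(\Bin(N-k,\rho)\big).
\]
Uniformly in $\rho\le1-3\epsilon$, the binomial variable satisfies the hypothesis of Theorem~\ref{t:main} except with probability exponentially small in $N$. On the exceptional event we use $|\Delta^kD_{L,\lambda}|\le2^k$, which holds because $0\le D_{L,\lambda}\le1$ by Lemma~\ref{l:labels}. Thus, for each fixed $k$,
\[
\limsup_{L\to\infty}\ \sup_{0\le\rho\le1-3\epsilon}|b_L^{(k)}(\rho)|\le k!\,\big(C\ell(k)/\epsilon\big)^k .
\]
By the Arzel\`a--Ascoli theorem, these bounds pass to $D_\lambda$ and then to $D$.
\end{proof}

For $d\ge3$, the bound \eqref{e:derivatives} gives analyticity on $[0,1)$, which answers Question~\ref{q:main} there. For $d=2$, we have $\sum_k1/(k\ell(k))=\infty$. By the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hormander}, the functions satisfying bounds of the form \eqref{e:derivatives} are then a quasi-analytic class: two of them that share a Taylor series at one point are equal. This proves Theorem~\ref{t:intro}.

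\subsection{Proof of the main result}

We begin by introducing the labels. A \emph{labeling} is a bijection $\sigma:\{1,\dots,N\}\to V$. Let $\cH$ be the complex $L^2$ space of the uniform probability measure on labelings, with inner product conjugate-linear in the first argument. Each permutation $\pi$ of $V$ gives a unitary operator $(T_\pi f)(\sigma)=f(\pi\circ\sigma)$.

We use two kinds of permutations. The transposition $(x\,y)$ exchanges two sites. The shift $\theta_z$, defined by $\theta_z(x)=x-z$ for $x\ne z$ and $\theta_z(z)=-z$, describes a jump of the tagged particle by $z$. Put
\[
\nabla_{xy}=T_{(x\,y)}-I,\qquad \nabla_z=T_{\theta_z}-I,\qquad
\cE(f,f')=\sum_{\{x,y\}\subseteq V}p(x-y)\langle\nabla_{xy}f,\nabla_{xy}f'\rangle ,
\]
with $\nabla_{xx}=0$. For $c\in\bC^N$, let $c(x)$ denote the function $\sigma\mapsto c_{\sigma^{-1}(x)}$, i.e., the rate of the label at $x$. For $u=(s,f)$ and $u'=(s',f')$ in $\bC\times\cH$, define $g_z(u)=s\,\xi\cdot z+\nabla_zf$ and
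\[
Q_c(u,u')=2\lambda\langle f,f'\rangle+\cE(f,f')+\sum_zp(z)\big\langle g_z(u),\,c(z)g_z(u')\big\rangle .
\]
We abbreviate $\cE[f]=\cE(f,f)$ and $Q_c[u]=Q_c(u,u)$.

\begin{lemma}[Labeled representation]\label{l:labels}
If $c\in\{0,1\}^N$ has exactly $K$ zeros, then
\[
D_{L,\lambda}(K)=\min_{f\in\cH}Q_c[(1,f)]\in[0,1].
\]
\end{lemma}

\begin{proof}
Consider the generator $\cL_c=\sum_{\{x,y\}}p(x-y)\nabla_{xy}+\sum_zp(z)c(z)\nabla_z$. Under it, $\eta(x)=1-c(x)$ evolves as the exclusion process seen from the tagged particle, and a uniform labeling gives a uniform configuration. The shift $\theta_z$ carries the label at $z$ to $-z$, and its inverse is $\theta_{-z}$. Hence $\cL_c$ is self-adjoint and $\E[c(z)\nabla_zf]=\E[(c(-z)-c(z))f]$. Expanding the squares gives
\[
Q_c[(1,f)]=1-\tfrac KN-4\re\langle v,f\rangle+2\langle f,(\lambda-\cL_c)f\rangle .
\]
The minimum is $1-\frac KN-2\langle v,(\lambda-\cL_c)^{-1}v\rangle=D_{L,\lambda}(K)$. It is nonnegative, and taking $f=0$ shows that it is at most $1$.
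\end{proof}

From now on, fix $K$ and $m$ as in Theorem~\ref{t:main}. Divide the labels into $K$ particles, a set $U$ of $m$ holes that may be left out, and a set $H$ of holes that are always kept. Then $|H|\ge m\ge\epsilon N$. For $\zeta\in\bC^U$, we choose the rates
\begin{equation}\label{e:rates}
c_j=0\ \text{ for the particles},\qquad c_j=1\ \text{ for }j\in H,\qquad c_j=1-\zeta_j\ \text{ for }j\in U .
\end{equation}

For the planar case we also need a labeled version of the degree used in \cite{LOV}. Let $\cH_n$ be the span of the functions that depend on the positions of at most $n$ labels, and let $\Pi_n$ be the orthogonal projection onto $\cH_n$. The following properties are immediate:
\begin{itemize}
\item $\cH_n$ contains the constants, and $\cH_n=\cH$ for $n\ge N$.
\item $\cH_n$ is invariant under every $T_\pi$, so $\Pi_n$ commutes with $\nabla_{xy}$ and $\nabla_z$.
\item Multiplication by $c(x)=\sum_jc_j\mathbf 1\{\sigma(j)=x\}$ maps $\cH_n$ into $\cH_{n+1}$, for any $c$.
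\end{itemize}
A reader interested only in $d\ge3$ may take $n=N$ and $\Pi_n=I$ throughout.

For $\zeta\in\{0,1\}^U$, define $\Phi_n(\zeta)=\min_{f\in\cH_n}Q_c[(1,f)]\in[0,1]$. For any function $\Phi$ on $\{0,1\}^U$ and any $S\subseteq U$, write
\[
\Delta_S\Phi=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\Phi(\mathbf 1_A).
\]

\begin{lemma}[Leave-$k$-out identity]\label{l:identity}
For $1\le k\le m$,
\[
\Delta^kD_{L,\lambda}(K)=\binom mk^{-1}\sum_{S\subseteq U,\ |S|=k}\Delta_S\Phi_N .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:labels}, $\Phi_N(\mathbf 1_A)=D_{L,\lambda}(K+|A|)$. So every term of the sum equals the left-hand side.
\end{proof}

The sum has $\binom mk$ terms, but its size can be bounded independently of $m$.

\begin{lemma}[Deterministic bound]\label{l:bound}
There is a constant $C$ such that, with $\kappa_n=C\ell(n)\ge1$, for all $n\ge0$ and $k\ge1$,
\[
\Big|\sum_{S\subseteq U,\ |S|=k}\Delta_S\Phi_n\Big|\le2\,(2\kappa_n)^k .
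\]
\end{lemma}

We prove this lemma in Section~\ref{s:complex}.

\begin{proof}[Proof of Theorem~\ref{t:main} for $d\ge3$]
Here $\kappa_N$ does not depend on $N$. Combine Lemma~\ref{l:identity} with Lemma~\ref{l:bound} for $n=N$.
\end{proof}

The case $d=2$ takes one more step, given in Section~\ref{s:plane}.

\subsection{Leave-$k$-out bound via complex rates}
\label{s:complex}

Consider first a single variable. For $0\le q\le1$, the number $(1-q)\phi(0)+q\phi(1)$ is an average of values of $\phi$. If $\phi$ is holomorphic, the same is true for small \emph{complex} $q$, with the average now taken over a circle. Averaging can be repeated in any number of variables at no cost. The one-variable facts used below are the classical ones behind Carath\'eodory's coefficient inequality.

\begin{lemma}[Cauchy estimate for differences]\label{l:cauchy}
Let $R>1$ and $r=(R-1)/2$. Suppose that $\Phi$ is holomorphic in a neighborhood of the polydisc $\{\zeta\in\bC^m:\max_j|\zeta_j|\le R\}$, and that $\re\Phi\ge0$ on this polydisc. Then, for every $k\ge1$,
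\[
\Big|\sum_{|S|=k}\Delta_S\Phi\Big|\le2r^{-k}\re\Phi(0).
\]
\end{lemma}

\begin{proof}
Let $|q|\le r$, and let $\zeta$ be uniform on the circle $|\zeta|=R$. The weight
\[
w(\zeta)=1+2\re\frac q{\zeta-1}
\]
is nonnegative, because $|\zeta-1|\ge2r$. Let $\phi$ be holomorphic near the closed disc. Since $(\zeta-1)^{-1}=\sum_{i\ge1}\zeta^{-i}$, expanding $\phi$ in a power series gives
\[
\E\,\frac{\phi(\zeta)}{\zeta-1}=\phi(1)-\phi(0),\qquad \E\,\frac{\phi(\zeta)}{\bar\zeta-1}=0 .
\]
Hence $\E[w(\zeta)\phi(\zeta)]=\phi(0)+q(\phi(1)-\phi(0))$. Applying this in each variable, with independent $\zeta_j$, we obtain
\[
P(q):=\sum_Sq^{|S|}\Delta_S\Phi=\E\Big[\Phi(\zeta_1,\dots,\zeta_m)\prod_jw(\zeta_j)\Big].
\]
So $\re P\ge0$ on $|q|\le r$. For $k\ge1$, the coefficient of $q^k$ in $P$ equals
\[
\frac{1}{\pi r^k}\int_0^{2\pi}\re P(re^{it})\,e^{-ikt}\,dt .
\]
Its modulus is therefore at most $2r^{-k}\re P(0)=2r^{-k}\re\Phi(0)$.
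\end{proof}

To apply the lemma with $R>1$, we must control the jumps of the tagged particle by the part of the energy that does not depend on $\zeta$. Let $h_x$ be the indicator that site $x$ carries a label from $H$.

\begin{lemma}[Compensation by the kept holes]\label{l:compare}
There is a constant $C$ such that, with $\kappa_n=C\ell(n)\ge1$, for all $u=(s,f)\in\bC\times\cH$ and $n\ge0$,
\[
\sum_zp(z)\|\Pi_ng_z(u)\|^2\le\kappa_n\Big(\cE[f]+\sum_zp(z)\|h_zg_z(u)\|^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $z$ in the support of $p$, and write $g=g_z(u)$. We use the moving particle inequality $\|\nabla_{xy}f\|^2\le C\ell(|x-y|)\,\cE[f]$, where $|x-y|$ is the distance on the torus (Lemma~\ref{l:moving}). Since $\|\nabla_{xy}T_{\theta_z}f\|=\|\nabla_{\theta_z(x)\theta_z(y)}f\|$ and $\theta_z$ moves sites by a bounded distance, it gives
\begin{equation}\label{e:swap}
\|\nabla_{xy}g\|^2\le C\ell(|x-y|)\,\cE[f].
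\end{equation}
The function $N^{-1}\sum_xh_x$ is the constant $|H|/N\ge\epsilon$. Also,
\[
h_xg=T_{(x\,z)}\big(h_zg+h_z\nabla_{xz}g\big).
\]
Average this identity over $x\in V$ and apply $\Pi_n$. Because $h_z$ is self-adjoint and maps $\cH_n$ into $\cH_{n+1}$, we have $\Pi_nh_z=\Pi_nh_z\Pi_{n+1}$. Therefore, with $g'=\Pi_{n+1}g$,
\begin{equation}\label{e:fetch}
\epsilon\|\Pi_ng\|\le\|h_zg\|+\frac1N\sum_x\|\nabla_{xz}g'\| .
\end{equation}
Note that $g'$ also satisfies \eqref{e:swap}. We claim that
\begin{equation}\label{e:claim}
\|\Pi_ng\|\le C\ell(n)^{1/2}\big(\|h_zg\|+\cE[f]^{1/2}\big).
\end{equation}
Squaring \eqref{e:claim} and averaging over $z$ proves the lemma. For $d\ge3$, the claim follows at once from \eqref{e:swap} and \eqref{e:fetch}.

Now let $d=2$, and consider the self-adjoint operator $M=-\sum_{\{x,y\}}\nabla_{xy}$, where the sum is over all pairs in $V$. It preserves the space of functions of the positions of any fixed set of at most $n+1$ labels. On that space, $-M$ is a Markov generator with total jump rate at most $(n+1)N$. So $\cH_{n+1}$ is spanned by eigenvectors of $M$ with eigenvalues at most $2(n+1)N$, and
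\begin{equation}\label{e:degree}
\sum_{x,y\in V}\|\nabla_{xy}g'\|^2=4\langle g',Mg'\rangle\le8(n+1)N\|g'\|^2 .
\end{equation}
Set $b=\lceil32(n+1)/\epsilon^2\rceil$. Suppose first that $b\le N$, and let $Y$ consist of $b$ sites of $V$ closest to the origin. The identity $(x\,z)=(y\,z)(x\,y)(y\,z)$ gives $\|\nabla_{xz}g'\|\le2\|\nabla_{yz}g'\|+\|\nabla_{xy}g'\|$, and this inequality also holds when some of the sites coincide. Average it over $x\in V$ and $y\in Y$. By Cauchy--Schwarz, \eqref{e:degree}, and \eqref{e:swap},
\begin{align*}
\frac1N\sum_x\|\nabla_{xz}g'\|
&\le2\max_{y\in Y}\|\nabla_{yz}g'\|+\Big(\frac{8(n+1)}b\Big)^{1/2}\|g'\|\\
&\le C\big(\ell(n)\cE[f]\big)^{1/2}+\frac\epsilon2\|g'\| .
\end{align*}
If $b>N$, then $\ell(|x-z|)\le C\ell(n)$ for every $x$, and the last bound follows from \eqref{e:swap} alone. In both cases, \eqref{e:fetch} becomes
\[
\|\Pi_ng\|\le C\ell(n)^{1/2}\big(\|h_zg\|+\cE[f]^{1/2}\big)+\tfrac12\|\Pi_{n+1}g\| .
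\]
Iterating in $n$ gives \eqref{e:claim}, since $\sum_{i\ge0}2^{-i}\ell(n+i)^{1/2}\le C\ell(n)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bound}]
Take $\kappa_n$ from Lemma~\ref{l:compare}, and let $R=1+1/\kappa_n$. If $\max_j|\zeta_j|\le R$, then all the rates \eqref{e:rates} have real part at least $-1/\kappa_n$, so $\re c(z)\ge h_z-1/\kappa_n$. For $u=(s,f)\in\bC\times\cH_n$ we have $g_z(u)\in\cH_n$. Lemma~\ref{l:compare} thus gives
\begin{equation}\label{e:accretive}
\re Q_c[u]\ge2\lambda\|f\|^2+\cE[f]+\sum_zp(z)\Big(\|h_zg_z(u)\|^2-\frac{\|g_z(u)\|^2}{\kappa_n}\Big)\ge2\lambda\|f\|^2 .
\end{equation}
In particular, the finite linear system
\[
Q_c\big((0,f'),(1,f)\big)=0\qquad\text{for all }f'\in\cH_n
\]
has a unique solution $f=f_\zeta\in\cH_n$. Its coefficients are affine in $\zeta$, so by Cramer's rule $f_\zeta$ is holomorphic near the polydisc. Define
\[
\Phi_n(\zeta)=Q_c\big((1,0),(1,f_\zeta)\big)=Q_c[(1,f_\zeta)] .
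\]
The first expression shows that $\Phi_n$ is holomorphic. The second, together with \eqref{e:accretive}, shows that $\re\Phi_n\ge0$. For $\zeta\in\{0,1\}^U$, the linear system characterizes the minimizer, so this definition agrees with the earlier one. Now apply Lemma~\ref{l:cauchy} with $r=1/(2\kappa_n)$ and $\Phi_n(0)\le1$.
\end{proof}

\subsection{The planar case via truncation}
\label{s:plane}

When $d=2$, the constant $\kappa_N$ grows with the volume. We get around this by showing that $\Phi_n$ is already very close to $\Phi_N$ for moderate $n$.

\begin{lemma}[Truncation error]\label{l:truncation}
For $\zeta\in\{0,1\}^U$ and $n\ge0$,
\[
0\le\Phi_n(\zeta)-\Phi_N(\zeta)\le\delta_n:=\exp\Big(-\frac n{1+\kappa_n}\Big).
\]
\end{lemma}

\begin{proof}
The form $Q(f,f')=Q_c((0,f),(0,f'))$ is an inner product on $\cH$. Since $h_z\le c(z)\le1$, Lemma~\ref{l:compare} implies
\begin{equation}\label{e:projection}
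Q[\Pi_nf]\le2\lambda\|f\|^2+\cE[f]+\sum_zp(z)\|\Pi_n\nabla_zf\|^2\le(1+\kappa_n)Q[f].
\end{equation}
Let $f_n$ be the minimizer that defines $\Phi_n(\zeta)$. It is the $Q$-orthogonal projection of $f_N$ onto $\cH_n$. So the error is $e_n=Q[f_N-f_n]$, and $e_n-e_{n+1}=Q[f_{n+1}-f_n]$. For any $f'\in\cH$,
\[
Q(f',f_N-f_n)=-Q_c\big((0,f'),(1,f_n)\big).
\]
The right-hand side depends only on $\Pi_{n+1}f'$, because $f_n$, $\nabla_{xy}f_n$, and $c(z)g_z(1,f_n)$ all lie in $\cH_{n+1}$. Taking $f'=f_N-f_n$ and using \eqref{e:projection}, we get
\begin{align*}
e_n&=Q(\Pi_{n+1}f',f_N-f_n)=Q(\Pi_{n+1}f',f_{n+1}-f_n)\\
&\le\big((1+\kappa_{n+1})\,e_n\,(e_n-e_{n+1})\big)^{1/2}.
\end{align*}
Hence $e_{n+1}\le\big(1-(1+\kappa_{n+1})^{-1}\big)e_n$. The lemma follows, since $e_0\le1$ and $\kappa_n$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} for $d=2$]
Consider the polynomials
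\[
P_n(q)=\sum_{S\subseteq U}q^{|S|}\Delta_S\Phi_n=\sum_{A\subseteq U}q^{|A|}(1-q)^{m-|A|}\Phi_n(\mathbf 1_A).
\]
By Lemma~\ref{l:bound}, $|P_n(q)|\le3$ for $|q|\le1/(4\kappa_n)$. So $|P_{n+1}-P_n|\le6$ on the disc of radius $a=1/(4\kappa_{n+1})$. By Lemma~\ref{l:truncation}, $|P_{n+1}-P_n|\le\delta_n$ on the segment $[0,a]$.

In the disc slit along this segment, the harmonic measure of the slit is at least an absolute constant $\beta>0$ at all points with $|q|\le a/2$. The maximum principle for $\log|P_{n+1}-P_n|$ thus gives $|P_{n+1}-P_n|\le6\delta_n^\beta$ there. We apply Cauchy's estimate on the circle of radius $a/2$ and sum over $n$. By Lemma~\ref{l:identity},
\[
\binom mk|\Delta^kD_{L,\lambda}(K)|\le2(2\kappa_0)^k+6\sum_{n\ge0}\delta_n^\beta(8\kappa_{n+1})^k\le C^k\sum_{n\ge0}e^{-\gamma\sqrt n}\log^k(\sqrt n+2),
\]
where $\gamma\in(0,1]$ depends only on $p$ and $\epsilon$. For $x\ge0$ and $y\ge2$, we have $\log(x+2)\le\log(y+2)+x/y\le e^{x/y}\log(y+2)$. With $x=\sqrt n$ and $y=2k/\gamma$, the last sum is at most $\log^k(2k/\gamma+2)\sum_ne^{-\gamma\sqrt n/2}\le(C\ell(k))^k$.
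\end{proof}

\section{Conclusions}
\label{s:conclusions}

We bounded all finite differences of the self-diffusion coefficient in the number of particles, uniformly in the volume. Below full density, this improves the smoothness theorem of \cite{LOV} to analyticity for $d\ge3$ and to quasi-analyticity for $d=2$. It also leads to two natural questions.

\paragraph{Why does the method reach every order at once?}
It never differentiates the minimizer. The only estimate on the dynamics is Lemma~\ref{l:compare}, which moves the boundary of the domain of holomorphy slightly past $c_j=0$. For $d\ge3$, the symmetry between the holes and Cauchy's estimate then produce the factor $k!\,C^k$ directly. The symmetry is essential, and we do not see how to obtain it for asymmetric jumps.

\paragraph{Where do the results fall short?}
We have not proved analyticity of $D$ for $d=2$. The extra factor $(\log k)^k$ comes from the logarithmic growth of resistances in the plane. We have also not treated $d=1$ with jumps beyond nearest neighbors. Finally, our constants blow up as $\rho\to1$, because the proof needs a positive density of kept holes. Whether the expansion of $D$ at $\rho=1$ converges remains open.

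\appendix

\section{The moving particle inequality}

The following lemma combines Chen's moving particle lemma \cite{Chen}, whose short proof we recall, with standard resistance estimates. We refer to \cite[Chapter 2]{LP} for electrical networks.

\begin{lemma}\label{l:moving}
For all $f\in\cH$ and $x,y\in V$, we have $\|\nabla_{xy}f\|^2\le C\ell(|x-y|)\,\cE[f]$.
\end{lemma}

\begin{proof}
The octopus inequality of Caputo, Liggett, and Richthammer \cite[Theorem 2.3]{CLR} states that, for a site $o$ and nonnegative weights $(a_x)_{x\ne o}$ with sum $a>0$,
\[
\sum_xa_x\|\nabla_{ox}f\|^2\ge\sum_{\{x,y\}\not\ni o}\frac{a_xa_y}a\|\nabla_{xy}f\|^2 .
\]
So eliminating a vertex by the star--mesh transformation cannot increase the energy. This transformation preserves effective resistances. Eliminating all sites but $x$ and $y$ gives $\|\nabla_{xy}f\|^2\le\cR(x,y)\cE[f]$, where $\cR$ is the effective resistance in $V$ with conductances given by $p$.

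On the full nearest-neighbor torus, the resistance between $x$ and $y$ is
\[
\frac1{L^d}\sum_{\omega\ne0}\frac{|e^{i\omega\cdot x}-e^{i\omega\cdot y}|^2}{\sum_{j=1}^d(2-2\cos\omega_j)}\le\frac C{L^d}\sum_{\omega\ne0}\min\big(|x-y|^2,|\omega|^{-2}\big)\le C\ell(|x-y|),
\]
where $\omega$ ranges over $\frac{2\pi}L\Z^d\cap(-\pi,\pi]^d$. To transfer this bound to $V$, merge the origin with one of its neighbors. Then replace each edge with a path of bounded length whose steps lie in the support of $p$.

These paths can be made to avoid the origin. Indeed, a passage $z,0,z'$ with $z'\ne-z$ can be replaced by $z,z+z',z'$. A passage $z,0,-z$ can be replaced by $z,z+w,w,w-z,-z$, for any $w\ne\pm z$ in the support of $p$. Each edge of $V$ is used a bounded number of times, so rerouting a unit flow along these paths multiplies its energy by at most a constant. Thomson's principle gives $\cR(x,y)\le C\ell(|x-y|)$.
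\end{proof}

\section{Bulk diffusion}
\label{a:bulk}

\subsection{Preliminaries}

Let $d\ge1$. In a speed-change exclusion process, the occupations at the ends of each edge $e=\{x,x+e_i\}$ are exchanged at rate $r_e(\eta)>0$. The rates are translation covariant, and $r_e$ depends on finitely many sites, not including the ends of $e$. This makes every Bernoulli measure reversible. For $\xi\in\R^d$, let $j_e=\xi_i\,r_e(\eta)(\eta(x)-\eta(x+e_i))$, and let $J=\sum_ej_e$ be the total current on the torus with $N=L^d$ sites. The bulk diffusion matrix is given by the Green--Kubo formula \cite[Part II, Section 2.2]{Spohn}:
\begin{align*}
\xi\cdot D_{\mathrm{bulk}}(\rho)\xi&=\sum_i\xi_i^2\,\E_\rho r_{\{0,e_i\}}-\frac{G(\rho)}{\rho(1-\rho)},\\
G(\rho)&=\lim_{\lambda\downarrow0}\lim_{L\to\infty}\frac1N\int_0^\infty e^{-\lambda t}\,\E_\rho[J(\eta_0)J(\eta_t)]\,dt .
\end{align*}
The first term is a polynomial in $\rho$, and $G(0)=G(1)=0$. So it suffices to prove that $G$ is analytic on $[0,1]$. In this appendix, constants depend only on $d$, $\xi$, and the rates.

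\subsection{Proof of Theorem~\ref{t:bulk}}

Label all $N$ sites of the torus, and now let $c_j$ be the occupation of label $j$, so that $\eta(x)=c(x)$. Write each $r_e$ as a polynomial that is affine in every variable. It is positive when its arguments lie in $[0,1]$. Hence there are $\alpha>0$ and a thin open ellipse $\Omega$ with foci $0$ and $1$ such that $\re r_e\ge\alpha$ and $|j_e|\le C$ for all $c\in\Omega^N$.

Let $\cL_c=\sum_er_e\nabla_e$ and $\|\nabla f\|^2=\sum_e\|\nabla_ef\|^2$, where $\nabla_e$ is the difference operator for the exchange across $e$. This exchange preserves $r_e$ and reverses the sign of $j_e$. Therefore, for all $f\in\cH$,
\[
\re\langle f,-\cL_cf\rangle\ge\frac\alpha2\|\nabla f\|^2,\qquad
|\E[Jf]|=\frac12\Big|\sum_e\E[j_e\nabla_ef]\Big|\le C\sqrt N\,\|\nabla f\| .
\]
So $f_c=(\lambda-\cL_c)^{-1}J$ exists, and $\frac\alpha2\|\nabla f_c\|^2\le|\E[J\bar f_c]|$ gives $\|\nabla f_c\|\le C\sqrt N$. It follows that $\Psi(c)=N^{-1}\E[Jf_c]$ is holomorphic on $\Omega^N$ and bounded by a constant $C_0$. If $c\in\{0,1\}^N$ has $K$ ones, then $\Psi(c)$ depends only on $K$. We call this value $G_{L,\lambda}(K)$. The expression whose limits define $G(\rho)$ is $\E\,G_{L,\lambda}(\Bin(N,\rho))$.

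By the Riemann mapping theorem, there are $R>1$ and a holomorphic map $\psi$ from a neighborhood of $\{|\zeta|\le R\}$ into $\Omega$ with $\psi(0)=0$ and $\psi(1)=1$. Let $k\ge1$ and $K+k\le N$.
\begin{itemize}
\item If $K\le N/2$, set $c_j=1$ on $K$ labels and $c_j=\psi(\zeta_j)$ on the other $m=N-K$.
\item If $K>N/2$, set $c_j=1-\psi(\zeta_j)$ on $m=K+k$ labels and $c_j=0$ on the rest.
\end{itemize}
In both cases $m\ge N/2$. The function $\Phi(\zeta)=C_0+\Psi(c)$ has nonnegative real part, and for $|S|=k$ we have $\Delta_S\Phi=\pm\Delta^kG_{L,\lambda}(K)$, with a sign that does not depend on $S$. Lemma~\ref{l:cauchy} yields
\[
\binom mk|\Delta^kG_{L,\lambda}(K)|\le4C_0\Big(\frac2{R-1}\Big)^k .
\]
We differentiate the Bernstein polynomial and pass to the limits as in Corollary~\ref{c:main}. This gives $|G^{(k)}|\le k!\,C^k$ on all of $[0,1]$, which completes the proof.\qed

\end{document}
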